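# LINEAR-TIME LOWER BOUNDS AND FAST APPROXIMATION PROCEDURES FOR THE BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

For $n$ sorted items of integer size and bins of capacity $C$, the Martello–Toth bound $L_2$ takes $O(n)$ time and can miss the optimal number $m$ of bins by about $m/3$. We give a deterministic lower bound that takes the same $O(n)$ arithmetic operations, is never below $L_2$, and misses $m$ by $O(\sqrt m\,\log^5(2mC))$. It comes from a deterministic algorithm that approximates the Gilmore–Gomory relaxation within a factor $1+\varepsilon$ in $O(n+\varepsilon^{-2}\log^{10}(C/\varepsilon))$ operations. An asymptotic approximation scheme with the same running time follows. The fastest published scheme known to us has exponent 5 in $1/\varepsilon$, although its operation count does not depend on $C$.

*Keywords.* Bin packing problem, lower bound, worst-case performance, linear programming relaxation, approximation scheme.

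## 1. Introduction

An instance of the *bin packing problem* consists of an integer capacity $C\ge2$ and $n$ items with integer sizes $s_1,\dots,s_n$ between 1 and $C$. The items must be distributed among as few bins as possible, no bin receiving a total size above $C$. We write $m$ for the optimal number of bins.

The *worst-case performance ratio* $R(L)$ of a lower bound $L$ is the infimum of $L/m$ over all instances. Martello and Toth [14] proved that the volume bound $L_1=\lceil\sum s_i/C\rceil$ has ratio $\frac12$. They also introduced a bound $L_2$, computable in $O(n)$ time from sorted items, and showed that $R(L_2)=\frac23$. No polynomial-time bound has a larger ratio unless P = NP, since it would decide whether two bins suffice. What can be improved is the error $m-L$ for large $m$, which for $L_2$ approaches $m/3$.

Fekete and Schepers [6] reached the asymptotic ratio $\frac34$ in linear time; see Crainic et al. [2] for further fast bounds. Approximation schemes give more. The scheme of Fernandez de la Vega and Lueker [7] yields the asymptotic ratio $1-\varepsilon$ in linear time for fixed $\varepsilon$, and the dependence on $1/\varepsilon$ was made polynomial in [11, 17]. The fastest published scheme known to us is due to Jansen and Kraft [10]. It uses $(1+\varepsilon)m+O(\log^2(1/\varepsilon))$ bins and takes $O(n\log(1/\varepsilon)+\varepsilon^{-5}\log^4(1/\varepsilon))$ time. In nearly linear time it therefore gives a lower bound with error about $m^{4/5}$.

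With unrestricted polynomial time one can use the relaxation of Gilmore and Gomory [8], whose error is $O(\log(m+1))$ by a theorem of Hoberg and Rothvoss [9]. A constant error is unattainable in polynomial time unless P = NP [16].

We present a deterministic $O(n)$-time bound $L_*\ge L_2$ for sorted items, with

$$m-L_*=O\big(\sqrt m\,\log^5(2mC)\big).$$

More generally, we approximate the Gilmore–Gomory value within $1+\varepsilon$ in $O(n+\varepsilon^{-2}\log^{10}(C/\varepsilon))$ time. Unlike those of [10], these estimates contain powers of $\log C$. They improve on [10] whenever $\log C$ is at most a small power of $1/\varepsilon$ (of $m$, in the case of $L_*$), but not for arbitrarily large capacities. We do not claim that the exponents are optimal, and we have made no computational experiments.

Several ingredients are known. We use the one-cut formulation of Dyckhoff [4] and, as in [5, 9], measure infeasibility by sums over ranges of sizes. A convex potential guides the construction, as in the online algorithms of [3] and in multiplicative weight methods [17]. Prices are updated lazily, as in [12, 18], and the data structure is a kind of partition tree [15]. The new point is to match the frequency of a price update with its cost. A price that changes often belongs to one of a few intervals, and these are kept near the root of the tree. An iteration then takes polylogarithmic amortized time, where the earlier schemes solve a knapsack problem.

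Section 2 defines the bounds and analyzes their running time and worst-case performance. Section 3 constructs packings within the same time.

Logarithms are binary. Time is the number of arithmetic operations on numbers of $O(\log(nC/\varepsilon))$ bits. As in [14], the items are given in the order

$$s_1\ge s_2\ge\dots\ge s_n. \tag{1}$$

## 2. Lower bounds

Fix $0<\varepsilon\le\frac12$ and put

$$h=\lceil\log(2C/\varepsilon)\rceil,\qquad V=\sum_i s_i/C,\qquad X=\{1,\dots,C\}.$$

Vectors are indexed by $X$, and $e_x$ is the $x$th unit vector. Let $d_x$ be the number of items of size $x$. A *pattern* is a nonnegative integer vector $p$ with $\sum_x xp_x\le C$. The Gilmore–Gomory value is

$$z=\min\Big\{\sum_p\xi_p:\ \sum_p\xi_p\,p=d,\ \xi\ge0\Big\}.$$

Replacing the equation by "$\ge d$" does not change $z$, because sizes can be deleted from a pattern. Clearly $V\le z\le m$. Patterns containing a single size, repeated $\lfloor C/x\rfloor\ge C/(2x)$ times, show that $z\le2V$.

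### 2.1. *Merges*

Let $\langle x\rangle$ be the largest power of two not exceeding $x$. The sizes with a common value of $\langle x\rangle$ form a *class*. For integers $q\ge1$ and $j\ge0$, the set $X\cap[q2^j,(q+1)2^j)$, if nonempty, is called an *interval*. Intervals with different pairs $(q,j)$ are regarded as distinct.

There are at most $h$ classes, and each is the root of a binary tree of intervals. Every size lies in at most $h$ intervals. Every final segment of a class is a disjoint union of at most $h$ intervals.

For a vector $u$ and an interval $J$ define

$$\theta_J(u)=\sum_{x\in J}\langle x\rangle u_x,\qquad \|u\|=\sum_{x\in X}\langle x\rangle|u_x|.$$

Then

$$|\theta_J(u)|\le\|u\|,\qquad \sum_J|\theta_J(u)|\le h\|u\|. \tag{2}$$

A *merge* is a pair $(a,b)$ of positive integers with $a+b\le C$. It replaces objects of sizes $a$ and $b$ by one of size $a+b$, and is represented by

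$$\mu_{ab}=e_{a+b}-e_a-e_b.$$

For a trial number of bins $\lambda\ge V$ let

$$d^\lambda=d+(\lambda-V)C\,e_1-\lambda e_C.$$

The middle term fills the unused capacity with dummy items of size 1. Note that $\|\mu_{ab}\|\le3\langle a+b\rangle$ and $\|d^\lambda\|\le2\lambda C$.

**Theorem 2.1.** *If $z\le\lambda$, there are numbers $y_{ab}\ge0$ such that*

$$d^\lambda+\sum y_{ab}\mu_{ab}=0,\qquad \sum\langle a+b\rangle y_{ab}\le h\lambda C.$$

**Proof.** Take an optimal $\xi$ and add the empty pattern with weight $\lambda-z$. Fill every pattern to total size $C$ with unit items. The resulting patterns have total weight $\lambda$ and weighted sum $d+(\lambda-V)Ce_1$.

A filled pattern $p$ has at most $C$ members. Place them at the leaves of a binary tree of depth at most $h$, and read each internal node as a merge. These merges satisfy $p-e_C+\sum\mu_{ab}=0$. The sums $a+b$ at any one depth add up to at most $C$, so $\sum\langle a+b\rangle\le hC$. Summing over the weighted patterns gives the result. □

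For the converse it suffices that the equation hold approximately on every interval.

**Theorem 2.2.** *Let $\lambda\ge V$ and $\gamma\ge0$, and let $y_{ab}$ be nonnegative integers, $Q$ of which are nonzero. Suppose that $u=d^\lambda+\sum y_{ab}\mu_{ab}$ satisfies $\theta_J(u)\le\gamma C$ for all $J$. Then a packing into at most $\lambda+4h^2\gamma+h+1$ bins can be found in $O(n+(Q+h)\log(n+Q+h))$ time.*

**Proof.** A *bundle* is a nonempty set of real items. We sweep $x=1,\dots,C$, keeping a pool of bundles, each of total size at most $x$. Every merge has two lists, initially empty. At size $x$ we do the following.

(a) Add each item of size $x$ to the pool as a bundle.

(b) For each merge with $a+b=x$, unite the bundles of its two lists in pairs, leaving any surplus bundles unchanged. Add the resulting bundles, at most $y_{ab}$ in number, to the pool.

(c) For each merge with $a=x$, move $y_{ab}$ bundles from the pool to its first list. Do the same for $b=x$ and the second list. If $x=C$, move $\lceil\lambda\rceil$ bundles into separate bins. Whenever the pool is too small, move all of it.

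(d) If $x$ ends a class, pack the remaining pool into extra bins.

Every item is packed. If $P_x$ is the number of bundles in the pool after (c), then $P_x\le\max(0,P_{x-1}+u_x)$, where $P_{x-1}$ is read as 0 at the start of a class. At the end of the class $\langle x\rangle=2^\ell$, the pool size is therefore at most the largest sum of $u$ over a final segment of the class, or zero. This is at most $h\gamma C/2^\ell$.

These bundles have size at most $\sigma=\min(C,2^{\ell+1})$, and $\lfloor C/\sigma\rfloor\ge C/2^{\ell+2}$ of them fit in a bin. Thus (d) uses at most $4h\gamma+1$ bins per class, which gives the stated total.

Steps (b)–(d) act at only $O(Q+h)$ sizes. Store bundles as linked lists, and store the pool and the merge lists as balanced trees supporting splitting and concatenation. The items arriving between two such sizes are made into one tree in linear time. There are fewer than $n$ unions of bundles in all, and the time bound follows. □

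**Corollary 2.3.** *If the hypothesis of Theorem 2.2 holds for rational $y_{ab}\ge0$, then $z\le\lambda+4h^2\gamma$.*

**Proof.** Apply the theorem to $t$ copies of the instance, where $ty$ is integral. This gives $tz\le t\lambda+4h^2t\gamma+h+1$. Let $t$ tend to infinity. □

### 2.2. *Bound $L_\varepsilon$*

We first describe a test for a trial value $\lambda\ge V$. It has an accuracy parameter $\eta$, with $\varepsilon/8\le\eta\le1$, and a scale $M\ge\lambda C$. For a sufficiently large absolute constant $c_0$, set

$$r=\lceil c_0h^4/\eta\rceil,\qquad N=hr,\qquad K=160N,\qquad T=\Big\lfloor\frac{r^2}{480h}\Big\rfloor,$$

$$g=d^\lambda/M,\qquad \bar\mu_{ab}=\mu_{ab}/\langle a+b\rangle.$$

Thus $\|g\|\le2$ and $\|\bar\mu_{ab}\|\le3$.

Let $w(t)=2^{\lfloor|t|/r\rfloor}$, and let $\varphi$ be the even, convex, piecewise quadratic function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=w$. We have

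$$w(t')\le2w(t)\ \text{ if }|t-t'|\le r,\qquad\quad w(t)\le4\varphi(t)/r^2\ \text{ if }|t|\ge r. \tag{3}$$

The second inequality holds because $\varphi''=2^{j-1}$ on $[(j-1)r,jr)$, so that $\varphi(jr)\ge2^{j-2}r^2$ for $j\ge1$.

The *potential* of a vector $u$ is

$$\Phi(u)=\sum_J\varphi(\theta_J(u)).$$

By (3), the inequality $\Phi(u)\le Nr^2$ implies

$$\sum_{J:\,|\theta_J(u)|\ge r}w(\theta_J(u))\le4N,\qquad \max_J|\theta_J(u)|\le(\log N+3)\,r. \tag{4}$$

The test maintains a vector $u$ and *prices* $\pi_J$ satisfying

$$|\pi_J-\varphi'(\theta_J(u))|\le31r+2w(\theta_J(u))\quad\text{for all }J. \tag{5}$$

Section 2.3 specifies how they are chosen. The prices define the vector

$$F_x=\langle x\rangle\sum_{J\ni x}\pi_J,$$

for which $F\cdot v=\sum_J\pi_J\theta_J(v)$.

**Procedure** TEST$(\lambda,\eta,M)$

1. $u:=0$, $\tau:=0$;
2. **while** $\tau<T$ **do**
3. &emsp; update the prices so that (5) holds;
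4. &emsp; **if** some merge has $F\cdot\bar\mu_{ab}<-2K$ **then** $u:=u+\bar\mu_{ab}$
5. &emsp; **else if** $F\cdot g>2hK$ **then reject**
6. &emsp; **else** $u:=u+g$, $\tau:=\tau+1$;
7. **accept**.

**Lemma 2.4.** *If $\Phi(u)\le Nr^2$, the prices satisfy (5), and $\|v\|\le3$, then*

$$\Phi(u+v)\le\Phi(u)+F\cdot v+K.$$

**Proof.** Write $\delta_J=\theta_J(v)$ and $w_J=w(\theta_J(u))$. Since $|\delta_J|\le3\le r$, Taylor's formula and (3) bound the second-order term for $J$ by $w_J\delta_J^2\le3w_J|\delta_J|$. Together with (5), this gives

$$\Phi(u+v)-\Phi(u)-F\cdot v\le\sum_J(31r+5w_J)|\delta_J|.$$

By (2), $\sum|\delta_J|\le3h$. Separating the intervals with $w_J=1$ and using (4), we get $\sum w_J|\delta_J|\le3h+12N$. The right-hand side is therefore at most $93N+15h+60N\le K$. □

**Theorem 2.5.** *Procedure TEST stops after $O(r^2)$ iterations, and $\Phi(u)\le Nr^2$ throughout. If it rejects, then $z>\lambda$.*

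*If it accepts, let $y_{ab}$ be $M/(T\langle a+b\rangle)$ times the number of executions of step 4 with the merge $(a,b)$. Then*

$$\Big|\theta_J\Big(d^\lambda+\sum y_{ab}\mu_{ab}\Big)\Big|\le\frac{\eta M}{4h^2}\quad\text{for all }J, \tag{6}$$

*and $z\le\lambda+\eta M/C$.*

**Proof.** While $\Phi(u)\le Nr^2$, Lemma 2.4 shows that a merge at step 4 lowers $\Phi$ by more than $K$, and that step 6 raises it by at most $(2h+1)K\le3hK$. By induction,

$$\Phi(u)\le3hK\tau\le3hKT\le Nr^2$$

throughout. Since $\Phi\ge0$, at most $3hT$ merges are made. The number of iterations is thus $O(r^2)$.

Suppose $z\le\lambda$. Dividing the equation of Theorem 2.1 by $M$ gives $g=-\sum\bar y_{ab}\bar\mu_{ab}$, with $\bar y_{ab}\ge0$ and $\sum\bar y_{ab}\le h$. When step 5 is reached, every merge has $F\cdot\bar\mu_{ab}\ge-2K$. Hence $F\cdot g\le2hK$, and the procedure does not reject.

On acceptance, the vector in (6) equals $(M/T)u$. By (4), the left-hand side of (6) is at most

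$$\frac{(\log N+3)\,rM}{T}\le\frac{960\,h(\log N+3)M}{r}.$$

As $\log N=O(h+\log c_0)$, inequality (6) holds when $c_0$ is large enough. The last assertion follows from Corollary 2.3. □

The bound is obtained by a search in which the tests become gradually more accurate.

**Procedure** BOUND$(\varepsilon)$

1. $\alpha:=1$, $\Delta:=1$;
2. **while** $\Delta>\varepsilon$ **do**
3. &emsp; $\lambda:=(\alpha+\Delta/2)V$;
4. &emsp; **if** TEST$(\lambda,\Delta/8,\lambda C)$ rejects **then** $\alpha:=\alpha+\Delta/4$;
5. &emsp; $\Delta:=3\Delta/4$;
6. $Z:=\alpha V$, $L_\varepsilon:=\max(L_2,\lceil Z\rceil)$.

**Corollary 2.6.** *We have $Z\le z\le(1+\varepsilon)Z$. In particular, $L_2\le L_\varepsilon\le m$.*

**Proof.** The inequalities $\alpha V\le z\le(\alpha+\Delta)V\le2V$ hold initially. A rejection gives $z>(\alpha+\Delta/2)V$. An acceptance gives $z\le\lambda(1+\Delta/8)\le(\alpha+3\Delta/4)V$. In both cases the inequalities are preserved. At the end, $z\le Z+\varepsilon V\le(1+\varepsilon)Z$. □

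### 2.3. *Computation of bound $L_\varepsilon$*

Step 4 of TEST asks whether the function

$$G(a,b)=F_a+F_b-F_{a+b}-2K\langle a+b\rangle$$

is positive for some merge. We maintain its maximum with a data structure in which the cost of changing a price depends on a *rank* assigned to the interval.

**Theorem 2.7.** *Let $2^k\ge h$. Consider a changing collection of intervals, initially empty, each with a price and a rank in $\{0,\dots,k\}$. All other intervals have price zero. Suppose that, at all times and for every $i$, at most $2^{i+1}$ intervals have rank at most $i$.*

*After $O(4^k)$ time for initialization, the maximum of $G$ and a merge attaining it can be maintained at the following costs:*

(i) *$O(2^i)$ for changing the price of an interval of rank $i$;*

(ii) *$O(2^k)$, amortized, for changing a rank, or for inserting or deleting an interval of price zero.*

**Proof.** *Cells.* A *threshold* $t$ separates the sizes below $t$ from the others. Each interval has two thresholds, one at each end. A set $S$ of thresholds divides $X$ into *blocks*. A *cell* of $S$ is a nonempty set of merges obtained by prescribing one block for each of $a$, $b$ and $a+b$.

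A threshold $t$ defines three *lines*, given by the conditions $a\ge t$, $b\ge t$ and $a+b\ge t$. A line *cuts* a cell if the condition holds at some but not all of its merges. This can be tested in constant time.

A line cuts $O(|S|+1)$ cells. Indeed, the values of $a$ in a cell are consecutive integers, so a cell cut by $a\ge t$ contains a merge with $a=t$. Along $a=t$, the blocks of $b$ and $a+b$ change at most $2|S|$ times. The other two directions are handled in the same way. Adding the lines of $S$ one at a time shows that there are $O((|S|+1)^2)$ cells.

*The tree.* We maintain sets $S_0\subseteq S_1\subseteq\dots\subseteq S_k$ with three properties:

(a) $S_i$ contains the thresholds of all intervals of rank at most $i$, and $S_k$ contains the powers of two in $X$;

(b) each block of $S_{i-1}$ consists of at most four blocks of $S_i$;

(c) $|S_i|\le12\cdot2^i$.

The cells of $S_i$ form level $i$ of a tree ordered by inclusion. An extra root represents all merges. By (b) and (c), each node has $O(1)$ children. By (a), $G$ is constant on each leaf.

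Each node stores an *offset*, and the value of $G$ on a leaf is the sum of the offsets on its path from the root. Each node also stores the largest sum of offsets on a path from itself to a leaf, together with a merge in that leaf. These data can be recomputed from the children in constant time.

*Changing a price.* This adds to $G$ six terms, each a constant times the indicator of one side of a line. For each term we descend from the root. At a node not cut by the line, we adjust the offset if necessary and stop. At a cut node, we visit the children and then recompute its data.

If the interval has rank $i$, the line cuts no node at level $i$ or deeper. It cuts $O(2^j)$ nodes at each level $j<i$. This proves (i).

*Other operations.* Call an operation of type (ii) an *event*. At an event we insert the two thresholds of the interval into all of $S_0,\dots,S_k$. For each new line we find the cut nodes from the root, and split them, except for the root, from the bottom up. Both parts of a node inherit its offset, and its children are distributed between them. This takes $O(2^k)$ time and preserves (a) and (b).

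After the $\nu$th event, let $j\le k$ be largest such that $2^j$ divides $\nu$. For $i=j,j-1,\dots,0$ we redefine $S_i$ to consist of the thresholds of the intervals of rank at most $i$, together with every fourth element of $S_{i+1}$. For $i=k$, the powers of two take the place of the latter elements.

The sets remain nested, and (a) and (b) hold. The set $S_i$ is redefined once in every $2^i$ events, so downward induction gives

$$|S_i|\le4\cdot2^i+\tfrac14\cdot12\cdot2^{i+1}+2\cdot2^i=12\cdot2^i.$$

For $i=k$ the middle term is replaced by $h\le2^k$. Thus (c) holds too.

It remains to rebuild levels $0,\dots,j$ in $O(4^j)$ time. If $j<k$, push the offsets of the root and of these levels down to level $j+1$. On the way down, identify the three blocks of each node from those of its parent, which takes constant time by (b). Then group the $O(4^j)$ nodes of level $j+1$ into their new ancestors, one level at a time, by radix sorting their triples of block numbers.

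If $j=k$, and at initialization, compute $F$ on the blocks of $S_k$ and list the leaves directly. For blocks $A$ and $B$, the blocks meeting $A+B$ are consecutive and move monotonically as $B$ advances. Listing the leaves therefore takes $O(4^k)$ time, and they are grouped as before.

The amortized cost of rebuilding is $O(\sum_{j\le k}4^j/2^j)=O(2^k)$ per event. □

We now choose the prices so that expensive updates are rare.

**Theorem 2.8.** *If the items are sorted according to (1), TEST can be implemented in $O(N^2+r^2\log(n+1))$ time.*

**Proof.** *Counters.* The number $\theta_J(u)$ is the sum of the contributions of the merges and of $\tau\theta_J(g)$. Let the *counter* $c_J$ be the same sum, with $\tau\theta_J(g)$ truncated toward zero to an integer. Then

$$|c_J-\theta_J(u)|<1.$$

A merge changes at most $3h$ counters. We keep them in the binary trees of intervals, creating nodes when first needed, so a merge is recorded in $O(h)$ time.

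Step 6 changes $c_J$ only if $|\theta_J(g)|\ge1/T$. By (2) there are at most $2hT$ such intervals, and at most $2hT$ such changes in all. We find these intervals in advance by descending from the classes, visiting the children of $J$ only if $|\theta_J(g)|\ge1/T$ or $C\in J$. None is missed, because $g$ is nonnegative outside $C$.

Each $\theta_J(g)$ is evaluated by binary search in (1). We then list, for each $\tau$, the counters that change at that step. This preparation takes $O(r^2\log(n+1))$ time.

By (2) and Theorem 2.5, both the number of counter changes and the sum of their absolute values are $O(hr^2)$. We call this sum the *total movement*.

*Prices.* For each $J$ we keep two earlier values $c'_J$ and $c''_J$ of its counter, both initially zero. Put $j_J=\lfloor|c''_J|/r\rfloor$, and call $J$ *active* if $j_J\ge3$. Whenever $c_J$ changes, apply the following rules.

(R1) If $|c_J-c''_J|\ge r$, set $c''_J:=c_J$ and $c'_J:=c_J$.

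(R2) Otherwise, if $J$ is active and $|c_J-c'_J|\ge r/2^{j_J}$, set $c'_J:=c_J$.

The price $\pi_J$ is $\varphi'(c'_J)$ if $J$ is active, and zero otherwise.

We verify (5), writing $\theta=\theta_J(u)$. By (R1), $|\theta-c''_J|<r+1\le2r$. Hence $w(\theta)$ and $2^{j_J}$ differ by a factor of at most 4.

If $J$ is inactive, then $|\theta|<5r$, so $|\varphi'(\theta)|\le(1+2+4+8+16)r=31r$. If $J$ is active, then $|\theta-c'_J|<1+r/2^{j_J}\le r$, and (3) gives

$$|\pi_J-\varphi'(\theta)|\le2w(\theta)\big(1+r/2^{j_J}\big)\le2w(\theta)+8r.$$

So (5) holds in both cases.

*Ranks.* An active interval has $|\theta|\ge r$. By (4),

$$\sum_{J\text{ active}}2^{j_J}\le16N.$$

Let $k=\lceil\log(16N)\rceil$, and store the active intervals in the structure of Theorem 2.7, giving $J$ the rank $k-j_J$. At most $16N/2^{k-i}\le2^i$ intervals have rank at most $i$. While the changes of one iteration are being processed, each interval has either its old or its new rank, so the number stays at most $2^{i+1}$.

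*Cost.* Successive applications of (R1) to an interval are separated by a movement of at least $r$ of its counter. Thus (R1) is applied $O(hr^2/r)=O(N)$ times. Each application causes at most one event and one price change, for a total cost of $O(N^2)$.

An application of (R2) costs $O(2^{k-j_J})=O(N/2^{j_J})$. It follows a movement of at least $r/2^{j_J}$ since $c'_J$ was last set. Its cost per unit of movement is therefore $O(N/r)=O(h)$, and the total cost of (R2) is $O(h^2r^2)=O(N^2)$.

Finally, we update $F\cdot g=\sum\pi_J\theta_J(g)$ at each price change. The value $\theta_J(g)$ is computed when $J$ becomes active, which takes $O(N\log(n+1))$ time in all. The conditions in steps 4 and 5 are then checked in constant time. □

**Corollary 2.9.** *If the items are sorted according to (1), $Z$ and $L_\varepsilon$ can be computed deterministically in $O(n+\varepsilon^{-2}\log^{10}(C/\varepsilon))$ time.*

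**Proof.** The values $V$ and $L_2$ take $O(n)$ time [14]. The accuracies used by BOUND decrease geometrically and exceed $\varepsilon/8$. By Theorem 2.8, all tests together take

$$O\big(h^{10}\varepsilon^{-2}+h^8\varepsilon^{-2}\log(n+1)\big)$$

time. For $x\ge2$ we have

$$x\log(n+x)=O(n+x\log x). \tag{7}$$

Apply this with $x=h^8\varepsilon^{-2}$, for which $\log x=O(h)$. □

### 2.4. *Worst-case performance of bound $L_*$*

Let $\Lambda=\lceil\log(2nC)\rceil$ and $\varepsilon_*=\Lambda^5/\lceil\sqrt n\,\rceil$. Define $L_*=L_{\varepsilon_*}$ if $\varepsilon_*\le\frac12$, and $L_*=L_2$ otherwise.

**Theorem 2.10.** *If the items are sorted according to (1), $L_*$ can be computed deterministically in $O(n)$ time. It satisfies $L_2\le L_*\le m$, hence $R(L_*)\ge\frac23$, and*

$$m-L_*=O\Big(\frac{m\log^5(2nC)}{\sqrt n}+\log(m+1)\Big)=O\big(\sqrt m\,\log^5(2mC)\big).$$

*In particular, $L_*/m\to1$ along every sequence of instances with $m\to\infty$ and $\log C=o(n^{1/10})$.*

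**Proof.** If $\varepsilon_*>\frac12$, the running time is that of $L_2$, and the first estimate follows from $m-L_*\le m<2\varepsilon_*m$.

Otherwise $h\le\Lambda$, and Corollary 2.9 gives the time $O(n+\Lambda^{10}\varepsilon_*^{-2})=O(n)$. Hoberg and Rothvoss [9, Theorem 2] proved that $m\le z+O(\log(z+2))$ for every instance. With Corollary 2.6 this yields, for every $\varepsilon$,

$$m-L_\varepsilon\le(m-z)+\varepsilon Z\le\varepsilon m+O(\log(m+1)). \tag{8}$$

Taking $\varepsilon=\varepsilon_*$ proves the first estimate, which implies the assertion about limits.

For the second estimate, note that $m\le n$ and

$$\log^5(2nC)=O\big(\log^5(2mC)+\log^5(n/m)\big)=O\big(\sqrt{n/m}\,\log^5(2mC)\big).\qquad□$$

The logarithmic error of the Gilmore–Gomory bound can be reached in time nearly quadratic in $m$.

**Corollary 2.11.** *If the items are sorted according to (1), a lower bound with error $O(\log(m+1))$ can be computed deterministically in $O(n+m^2\log^{10}(2mC))$ time.*

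**Proof.** Take $\varepsilon=1/(2L_1)$ in Corollary 2.9 and in (8), and use $L_1\le m\le2L_1$. □

## 3. Approximate solutions

The merges chosen by TEST also describe a packing, provided that their multiplicities are integers. This can be arranged either through the choice of $M$ or by rounding.

For the rounding we use a theorem of Alweiss, Liu and Sawhney [1, Theorem 1.1 and Algorithm 1]. Given $t$ vectors in $\mathbb R^q$ of Euclidean norm at most 1, their algorithm finds, with probability at least $\frac12$, a signed sum all of whose coordinates are $O(\log(2qt))$ in absolute value. Its time is linear in the number of nonzero entries.

**Theorem 3.1.** *Let the items be sorted according to (1), and let $0<\varepsilon\le\frac12$.*

(i) *A packing into $(1+\varepsilon)z+O(\varepsilon^{-1}\log^7(C/\varepsilon))$ bins can be found deterministically in $O(n+\varepsilon^{-2}\log^{10}(C/\varepsilon))$ time.*

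(ii) *A packing into $(1+\varepsilon)z+O(\log^{7/2}(C/\varepsilon))$ bins can be found by a randomized algorithm in the same expected time.*

**Proof.** Compute $Z$ with accuracy $\varepsilon/4$. Put $\eta=\varepsilon/4$ and $\lambda=(1+\eta)Z$. Then $\lambda\ge z$, so TEST$(\lambda,\eta,M)$ accepts for every $M\ge\lambda C$. Moreover,

$$(1+\eta)\lambda\le(1+\eta)^2z\le(1+\varepsilon)z.$$

The test produces $Q=O(r^2)$ nonzero values $y_{ab}$. By (7), both the test and an application of Theorem 2.2 take the stated time.

(i) Let $M$ be the least multiple of $T\langle C\rangle$ that is at least $\lambda C$. Since $\langle a+b\rangle$ divides $\langle C\rangle$, all $y_{ab}$ are integers. By (6) and Theorem 2.2, the number of bins is at most

$$\lambda+\eta M/C+h+1\le(1+\eta)\lambda+\eta T+h+1.$$

Here $\eta T=O(h^7/\varepsilon)$.

(ii) Take $M=\lambda C$. We round $y$ one binary digit at a time, following Lovász, Spencer and Vesztergombi [13].

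Associate with each merge in use the vector $v_{ab}=(\theta_J(\mu_{ab})/C)_J$. It has at most $3h$ nonzero entries and Euclidean norm at most $3\sqrt h$. These vectors involve at most $3hQ$ coordinates in all, and $\log(h(Q+1))=O(h)$.

Let $B=\lceil\log(Q+1)\rceil$. First round every $y_{ab}$ down to a multiple of $2^{-B}$. This changes each coordinate of $\sum y_{ab}v_{ab}$ by at most 3.

Next, for $j=B,B-1,\dots,1$, consider the merges for which $y_{ab}$ is an odd multiple of $2^{-j}$. Use [1] to find signs for their vectors such that all coordinates of the signed sum are $O(h^{3/2})$, checking the result and repeating if necessary. Add $\pm2^{-j}$ to these $y_{ab}$ according to the signs. The values remain nonnegative and become multiples of $2^{1-j}$.

The expected time for all rounds is $O(BhQ)=O(h^2r^2)$. At the end $y$ is integral, and each coordinate of $\sum y_{ab}v_{ab}$ has changed by $O(h^{3/2})$ in total. By (6), Theorem 2.2 applies with

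$$\gamma=\frac{\eta\lambda}{4h^2}+O(h^{3/2}).$$

It gives a packing into $(1+\eta)\lambda+O(h^{7/2})$ bins. □

**Corollary 3.2.** *If the items are sorted according to (1), a packing into $L_*+O(\sqrt m\,\log^5(2mC))$ bins can be found deterministically in $O(n)$ time.*

**Proof.** Let $\Lambda'=\lceil\log(2L_1C)\rceil$ and $\varepsilon=\Lambda'^5/\lceil\sqrt{L_1}\,\rceil$, and recall that $L_1\le m\le2L_1$.

If $\varepsilon\le\frac12$, then $h\le\Lambda'$. Theorem 3.1(i) takes $O(n+L_1)=O(n)$ time and uses $z+O(\sqrt m\,\Lambda'^5)$ bins. If $\varepsilon>\frac12$, then $m=O(\sqrt m\,\Lambda'^5)$, and next-fit, which uses at most $2m$ bins, meets the same estimate.

Since $z\le m$, Theorem 2.10 completes the proof. □
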